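\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{openproblem}[equation]{Open Problem}

\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\diag}{diag}

\title{On the gradient of the Pfaffian\\ and smaller branching programs for the determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a homogeneous algebraic branching program (ABP) with $\frac{5}{24}n^3+O(n^2)$ vertices for the $n\times n$ determinant over every commutative ring.
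The best previous construction, by Ikenmeyer (2025), has size $\frac13n^3$ and width $\frac12n^2$ to leading order.
For odd $n$ we give a second ABP that improves both parameters at once: its width is at most $\frac38n^2+n$ and its size is at most $0.304\,n^3+O(n^2)$.
Both constructions write the determinant as a Pfaffian of half the degree and follow one column of the gradient of that Pfaffian.

Ikenmeyer's ABP also computes each degree $d$ coefficient $\chi_{n,d}$ of the characteristic polynomial, and we show that for most of these it is optimal up to a constant factor.
Over every nonzero commutative ring, for fixed $\varepsilon>0$ and $2\le d\le(1-\varepsilon)n$, the least size of a homogeneous ABP for $\chi_{n,d}$ is $\Theta(dn^2)$ and the least width is $\Theta(n^2)$.
For $2\le d=o(n)$ the least width is $(\frac12+o(1))n^2$.
This gives a negative answer to Ikenmeyer's question whether width $O(n)$ always suffices.
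The lower bounds do not cover the determinant itself.
\end{abstract}

\medskip
\noindent{\footnotesize\textbf{Keywords:} determinant, Pfaffian, characteristic polynomial, Cayley--Hamilton theorem, algebraic branching programs, lower bounds}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $X_n=(x_{p,q})$ be an $n\times n$ matrix of variables. The expansion
\[
\det(I_n+tX_n)\ =\ \sum_{d=0}^n\chi_{n,d}\,t^d
\]
defines the coefficients $\chi_{n,d}$ of the characteristic polynomial. Thus $\chi_{n,d}$ is the sum of the principal $d\times d$ minors of $X_n$, and $\det_n:=\chi_{n,n}$ is the determinant.
The branching programs of Mahajan--Vinay \cite{MV97} and Ikenmeyer \cite{Ike25} obtain the determinant together with all other $\chi_{n,d}$.
We show that one can do better by leaving the other coefficients out, and we determine the order of magnitude of the cost of most of them.

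\paragraph{Commutative rings}
Throughout, $R$ is a commutative ring with $1$.
Our constructions have coefficients $\pm1$ and are valid over every $R$.
Our lower bounds assume only that $R\ne0$. In particular, they hold in every characteristic.

\paragraph{Motivation: Size and width}
We use the model of \cite{Ike25}.
An \emph{algebraic branching program} (ABP) is an acyclic digraph $G$ whose vertices are partitioned into layers $0,\ldots,d$, with a source in layer $0$.
An edge either leads to the next layer and carries a homogeneous linear form, or it stays in its layer and carries a constant.
At a vertex $v$ the ABP \emph{computes} the sum, over all paths from the source to $v$, of the product of the edge labels.
A vertex in layer $k$ therefore computes a form of degree $k$, so all ABPs in this paper are homogeneous.

Let $w_k(G)$ be the number of vertices in layer $k$.
The \emph{width} of $G$ is the maximum of $w_1(G),\ldots,w_{d-1}(G)$, and the \emph{size} of $G$ is their sum.
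We write $w(f)$ and $\size(f)$ for the least width and the least size of an ABP that computes $f$.

Mahajan and Vinay obtained size $n^3$ and width $n^2$ for $\det_n$.
Ikenmeyer \cite[Thm.~6.1 and its proof]{Ike25} found a recursion for the gradients of the $\chi_{n,d}$ and deduced, for $2\le d\le n$,
\begin{equation}\label{eq:ike}
w(\chi_{n,d})\le\binom{n+1}2-1,\qquad
\size(\chi_{n,d})\le(d-1)\binom{n+1}2-\binom{d+1}3 .
\end{equation}
In particular $\size(\det_n)\le\frac13(n^3-n)$, and all coefficients together can be computed in size $\frac13n^3+O(n^2)$.
To our knowledge these are the best bounds so far.
The same paper asks whether $w(\chi_{n,d})\in O(n)$.

\paragraph{Main results: The determinant}
Our first main result is that for all $n\ge2$
\begin{equation}\tag{Thm.~\ref{thm:size}}
\size({\det}_n)\ \le\
\begin{cases}
\frac1{24}\,n(n+1)(5n-2)&\text{if $n$ is even,}\\[0.3em]
\frac1{24}\,(n-1)(n+4)(5n-3)&\text{if $n$ is odd.}
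\end{cases}
\end{equation}
This is below the bound in \eqref{eq:ike} for every $n\ge3$, and the ratio tends to $\frac58$.
Every edge label is a variable or a negated variable.

For even $n$ we start from the classical identity $\det X_n=\Pf(X_n^\tp JX_n)$, where $J$ is the standard symplectic matrix.
The ABP of \cite{Ike25} carries one vector for each of the $n$ leading principal submatrices.
A Pfaffian has only $n/2$ leading principal submatrices of even order, so half as many vectors are needed.
The entries of $X_n^\tp JX_n$ are quadratic, and replacing each of them by its own ABP would be too expensive.
However, our recursion touches this matrix only through matrix--vector products, and each such product splits into two consecutive layers.

In this ABP the odd layers are much wider than the even layers.
For odd $n$ we can move a part of the computation by one layer and so balance the two parities.
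This gives our second main result: for odd $n\ge3$ a single ABP for $\det_n$ has
\begin{equation}\tag{Thm.~\ref{thm:width}}
\text{width}\ \le\ \tfrac38n^2+n\qquad\text{and}\qquad
\text{size}\ \le\ \Big(\tfrac13-\tfrac{\sqrt2}{48}\Big)n^3+O(n^2).
\end{equation}

\paragraph{Main results: The other coefficients}
Our third main result limits the possible improvements of \eqref{eq:ike} for smaller $d$.
For $R\neq 0$ and $2\le d\le n$, Theorems~\ref{thm:odd} and~\ref{thm:first} give
\[
\size(\chi_{n,d})\ \ge\ \Big\lfloor\frac d2\Big\rfloor\binom{n-d+2}2,
\qquad
w(\chi_{n,d})\ \ge\ \binom{n-1}2-\binom d2 .
\]
For example, the middle coefficient $\chi_{n,\lfloor n/2\rfloor}$ has size $\Theta(n^3)$ and width $\Theta(n^2)$.
So the question from \cite{Ike25} has a negative answer.
The size bound comes from a parity obstruction in the odd layers.

For $d=n$ these lower bounds are trivial, and our constructions improve the leading constants but not the exponents.
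The order of growth of $\size(\det_n)$ and of $w(\det_n)$ remains open.

\section{Corollaries}\label{sec:cor}

We first derive the consequences of the theorems of \S\ref{sec:CH}--\S\ref{sec:lower}.
The proofs of those theorems do not use this section.

\begin{corollary}[The width of the coefficients]\label{cor:width}
Let $R\ne0$ and $2\le d\le n$. Then
\[
\tfrac12(n-d-1)(n+d-2)\ \le\ w(\chi_{n,d})\ \le\ \tbinom{n+1}2-1 .
\]
Hence $w(\chi_{n,d})=(\frac12+o(1))n^2$ if $d=o(n)$, and $w(\chi_{n,d})\in\Theta(n^2)$ if $d\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$.
Moreover, $w(\chi_{n,d})/n\to\infty$ whenever $n-d\to\infty$.
\end{corollary}
\begin{proof}
The left-hand side equals $\binom{n-1}2-\binom d2$. Apply Theorem~\ref{thm:first} and \eqref{eq:ike}.
\end{proof}

\begin{corollary}[The size of the coefficients]\label{cor:size}
Let $R\ne0$ and $2\le d\le n$. Then
\[
\lfloor d/2\rfloor\tbinom{n-d+2}2\ \le\ \size(\chi_{n,d})\ \le\ (d-1)\tbinom{n+1}2 .
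\]
Hence $\size(\chi_{n,d})\in\Theta(dn^2)$ if $d\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$.
An ABP that computes all of $\chi_{n,1},\ldots,\chi_{n,n}$ has size at least $\frac1{12}n^3-O(n^2)$.
\end{corollary}
\begin{proof}
Add the inequalities of Theorem~\ref{thm:odd} for the $\lfloor d/2\rfloor$ odd numbers $k<d$. They involve disjoint sets of layers among $1,\ldots,d-1$.
The upper bound follows from \eqref{eq:ike}.
For the last claim, apply Theorem~\ref{thm:odd} to every even $d$ with $k=d-1$, and add the resulting bounds $\binom{n-d+2}2$.
\end{proof}

\begin{corollary}[The determinant is narrower than the low coefficients]
Let $R\ne0$. For all sufficiently large odd $n$ and all $2\le d\le0.49\,n$ we have $w(\det_n)<w(\chi_{n,d})$.
\end{corollary}
\begin{proof}
Compare Theorem~\ref{thm:width} with Corollary~\ref{cor:width}, using $\frac12(1-0.49^2)>\frac38$.
\end{proof}

The identity behind our constructions contains the bivariate Cayley--Hamilton theorem as a special case.
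In the next statement $\nabla\chi_{n,d+1}$ is the matrix of the derivatives $\partial\chi_{n,d+1}/\partial x_{p,q}$. The proof uses the notation of \S\ref{subsec:pf}.

\begin{corollary}[{\cite[Thm.~5.1]{Ike25}}]
$(\nabla\chi_{n,d+1})^\tp=\sum_{l=0}^d(-1)^l\chi_{n,d-l}X_n^l$.
\end{corollary}
\begin{proof}
Display $2n\times2n$ matrices with the odd indices before the even indices, so that
$J_n=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$.
Specialize $A_n$ to $\left(\begin{smallmatrix}0&X_n\\-X_n^\tp&0\end{smallmatrix}\right)$.
Then $J_n+tA_n=Z^\tp J_nZ$ for $Z=\diag(I,I+tX_n)$, so $\pi_{n,d}$ becomes $\chi_{n,d}$ by \eqref{eq:congruence}.
Also $J_nA_n=\diag(-X_n^\tp,-X_n)$.
The upper right block of Theorem~\ref{thm:CH} now reads $\nabla\chi_{n,d+1}=\sum_l\chi_{n,d-l}(-X_n^\tp)^l$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Division-free determinants}
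The closest earlier work is \cite{Ike25}.
We take from it the plan of computing a single row or column of the gradient for every leading principal submatrix, and Lemma~\ref{lem:column} is the Pfaffian counterpart of the recursion in \cite[\S6]{Ike25}.
The product of power series in the proof of Theorem~\ref{thm:width} is of the kind introduced by Chistov \cite{Chi85}.
Since then, Pak and Soskin \cite{PS26} have treated quantum determinants, and Villard \cite{Vil26} has given division-free straight-line programs for $\det_n$ with $O(n^\omega)$ operations, for any feasible matrix multiplication exponent $\omega>2$.
These straight-line programs multiply intermediate results with each other, so they are not ABPs.

\paragraph{Pfaffians}
The expression of a determinant as a Pfaffian of the same order dates from the nineteenth century, see \cite{Knu96} for the history.
Its $4\times4$ case is a three-term expansion of the kind used by Lampert and Moshkovitz \cite{LM25} for the partition rank of $\det_4$.
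Division-free algorithms for the Pfaffian are given in \cite{Rot01,MSV04,Prz23}.
The Cayley--Hamilton theorem and the Faddeev--LeVerrier recursion have known Pfaffian versions \cite{Kri16,Bar21}.
Theorem~\ref{thm:CH} restates that recursion in terms of gradients, and we claim no novelty for it.
What is new here is its use on the factored matrix $X_n^\tp JX_n$ to obtain smaller ABPs for the determinant, and the balancing of odd and even layers.

\paragraph{Lower bounds}
Kumar \cite{Kum19} bounds the number of vertices in each layer by half the codimension of the singular locus, see also \cite{CKSV22}.
For $d=\lfloor n/2\rfloor$ this gives only $O(n)$ per layer: the singular locus of $\chi_{n,d}$ contains all matrices with $X^{d-1}=0$, and these have codimension $O(n)$.
Gesmundo, Ghosal, Ikenmeyer and Lysikov \cite{GGIL22} go beyond the singular locus by using the degree of the individual layer.
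Chen and Zhao \cite{CZ26} prove that $\det_p$ has strength $p$ for prime $p$, by an obstruction modulo $p$ in a Chow ring.
Proposition~\ref{pro:ideal} is a divisibility obstruction in the same spirit, modulo~$2$.
We obtain it from Springer's theorem \cite{Spr52} and an algebraic form of the Borsuk--Ulam theorem \cite[Ch.~4]{Pfi95}.
The space of matrices in its proof is an alternating version of the array codes of Roth \cite{Rot91}.
Theorem~\ref{thm:first} uses the Borel fixed point theorem in the way Draisma, Kraft and Kuttler \cite{DKK06} use it for spaces of nilpotent matrices.

\section{Preliminaries}\label{sec:prelim}

We write $f_v$ for the polynomial that an ABP computes at the vertex $v$.
If $v$ is not the source, then $f_v$ is the sum, over the edges $(u,v)$, of $f_u$ times the label.
In particular, deleting a vertex that computes $0$ does not change any other $f_v$.
If the entries of a vector $u$ are computed in layer $k$ and $M$ is a matrix of linear forms, then the entries of $Mu$ can be computed in layer $k+1$, with one vertex for each row of $M$ and with the entries of $M$ as labels.

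\begin{lemma}\label{lem:cut}
If an ABP computes $f$ at a vertex in a layer after layer $k$, then $f$ lies in the ideal generated by the $f_v$ with $v$ in layer $k$.
\end{lemma}
\begin{proof}
Group the paths by their last vertex $v$ in layer $k$. The group of $v$ contributes a multiple of $f_v$.
\end{proof}

\subsection{Pfaffians}\label{subsec:pf}
A matrix $M$ is \emph{alternating} if $M^\tp=-M$ and its diagonal is zero.
Let $J_m$ be the $2m\times2m$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
Then $J_m^2=-I$ and $\Pf(J_m)=1$. The empty matrix has Pfaffian $1$.

For an alternating $2m\times2m$ matrix $M$, let $M^\sharp$ be the alternating matrix whose entry at $(p,q)$, $p<q$, is $(-1)^{p+q+1}$ times the Pfaffian of $M$ without its rows and columns $p,q$.
This entry is the derivative of $\Pf(M)$ with respect to the $(p,q)$ entry of $M$.
The following classical identities hold over every commutative ring, for every $2m\times2m$ matrix $Z$:
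\begin{align}
\Pf(M)^2&=\det(M),\label{eq:square}\\
\Pf(Z^\tp J_mZ)&=\det(Z),\label{eq:congruence}\\
MM^\sharp&=-\Pf(M)\,I.\label{eq:expansion}
\end{align}
See for example \cite[App.~A]{CSS13}. The diagonal of \eqref{eq:expansion} is the row expansion of the Pfaffian. Its other entries say that a Pfaffian with a repeated row and column vanishes.

Let $a_{p,q}$, $p<q$, be variables, and put $a_{q,p}=-a_{p,q}$ and $a_{p,p}=0$.
Let $A_m=(a_{p,q})_{1\le p,q\le2m}$, and define
\[
P_m\ :=\ \Pf(J_m+tA_m)\ =\ \sum_{j\ge0}\pi_{m,j}\,t^j .
\]
The polynomial $\pi_{m,j}$ is homogeneous of degree $j$.
We have $\pi_{m,0}=1$, $\pi_{m,m}=\Pf(A_m)$, and $\pi_{m,j}=0$ for $j>m$.
The gradient $\nabla\pi_{m,j}$ is the alternating $2m\times2m$ matrix with entry $\partial\pi_{m,j}/\partial a_{p,q}$ at $(p,q)$ for $p<q$.

\section{The Cayley--Hamilton Identity for the Pfaffian}\label{sec:CH}

\begin{theorem}\label{thm:CH}
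For all $m\ge1$ and $j\ge0$,
\[
\nabla\pi_{m,j+1}\ =\ \sum_{l=0}^j\pi_{m,j-l}\,(J_mA_m)^lJ_m .
\]
\end{theorem}
\begin{proof}
By the chain rule, the gradient of $P_m$ is $t\,(J_m+tA_m)^\sharp$. Hence
\begin{equation}\label{eq:gradseries}
(J_m+tA_m)^\sharp\ =\ \sum_{j=0}^{m-1}t^j\,\nabla\pi_{m,j+1}.
\end{equation}
Apply \eqref{eq:expansion} to $M=J_m+tA_m$ and multiply by $-J_m$ from the left:
\begin{equation}\label{eq:resolvent}
(I-tJ_mA_m)\,(J_m+tA_m)^\sharp\ =\ P_m\,J_m .
\end{equation}
Multiply by the power series $\sum_{l\ge0}t^l(J_mA_m)^l$ from the left and compare the coefficients of $t^j$.
\end{proof}

\section{The last column of the gradient}\label{sec:upper}

The last column of the alternating matrix $\nabla\pi_{i,j+1}$ ends in a zero.
Let $u_{i,j}$ be the column vector of its other $2i-1$ entries.
Then $u_{i,j}=0$ for $j\ge i$, and we put $u_i=\sum_{j=0}^{i-1}u_{i,j}t^j$.
Remove the last row and the last column from $J_iA_i$, and write what remains as
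\[
\begin{pmatrix}B_i\\-c_i\end{pmatrix},
\qquad\text{where}\quad c_i=(a_{1,2i},\ldots,a_{2i-1,2i}).
\]
The matrix $B_i$ has $2i-2$ rows. Each of them is $\pm(a_{p,1},\ldots,a_{p,2i-1})$ for some $p\le2i-2$.

\begin{lemma}\label{lem:column}
For all $i\ge1$,
\begin{equation}\label{eq:column}
u_i=\begin{pmatrix}t\,B_iu_i\\P_{i-1}\end{pmatrix},
\qquad
P_i=P_{i-1}+t\,c_iu_i .
\end{equation}
Consequently $u_{i,0}=(0,\ldots,0,1)^\tp$, and
\begin{equation}\label{eq:recursion}
u_{i,j}=\begin{pmatrix}B_i\,u_{i,j-1}\\[0.3em]\sum_{l=j}^{i-1}c_l\,u_{l,j-1}\end{pmatrix}\quad(1\le j<i),
\qquad
\Pf(A_i)=c_i\,u_{i,i-1}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:gradseries}, the last column of $(J_i+tA_i)^\sharp$ is $u_i$ followed by a zero.
By the definition of $\sharp$, the last entry of $u_i$ is $\Pf(J_{i-1}+tA_{i-1})=P_{i-1}$.
Now consider the last column of \eqref{eq:resolvent} for $m=i$.
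Its right-hand side has $P_i$ in row $2i-1$ and zeros elsewhere.
The first $2i-2$ rows give the upper block of the first identity in \eqref{eq:column}.
Row $2i-1$ gives the second identity.

For $j\ge1$ the second identity yields $\pi_{i,j}=\pi_{i-1,j}+c_iu_{i,j-1}$.
Since $\pi_{j-1,j}=0$, it follows that $\pi_{i,j}=\sum_{l=j}^ic_lu_{l,j-1}$.
The case $j=i$ is the formula for $\Pf(A_i)$.
The formulas for $u_{i,0}$ and $u_{i,j}$ follow by comparing coefficients in the first identity.
\end{proof}

\subsection{From the Pfaffian to the determinant}

Fix $n\ge2$, and put $m=\lceil n/2\rceil$ and $\mu=\lfloor n/2\rfloor$.
Let $y_p$ be the vector of the first $2\mu$ entries of column $p$ of $X_n$.
For the rest of \S\ref{sec:upper} we substitute
\[
a_{p,q}=y_p^\tp J_\mu\,y_q\quad(p,q\le n),
\qquad\text{and, if $n$ is odd,}\qquad a_{p,n+1}=x_{n,p}\quad(p\le n),
\]
and we keep the names $A_i,P_i,B_i,c_i,u_i,u_{i,j}$.
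Then $A_m=Z^\tp J_mZ$, where $Z=X_n$ for even $n$ and $Z=\diag(X_n,1)$ for odd $n$.
By \eqref{eq:congruence} and \eqref{eq:recursion},
\begin{equation}\label{eq:det}
{\det}_n\ =\ c_m\,u_{m,m-1}.
\end{equation}

For $i\le m$ let $Y_i=(y_1|\cdots|y_{2i-1})$, a matrix with $2\mu$ rows.
For every $p\le n$ we have $(a_{p,1},\ldots,a_{p,2i-1})=(y_p^\tp J_\mu)\,Y_i$.
This gives factorizations
\begin{equation}\label{eq:factor}
B_i=B_i'\,Y_i\quad(i\le m),\qquad c_i=c_i'\,Y_i\quad(i\le\mu),
\end{equation}
where $c_i'=-y_{2i}^\tp J_\mu$ and each row of $B_i'$ is some $\pm y_p^\tp J_\mu$.
All entries of $Y_i$, $B_i'$ and $c_i'$ are variables up to sign.
If $n$ is odd, then the remaining vector $c_m$ is the last row of $X_n$.
By \eqref{eq:recursion}, the entries of $u_{i,j}$ for $i\le m$ are now forms of degree $2j$.

\begin{theorem}\label{thm:size}
Let $n\ge2$. Over every commutative ring, $\det_n$ is computed by an ABP of size
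\[
\frac{n(n+1)(5n-2)}{24}\quad\text{for even $n$,}\qquad
\frac{(n-1)(n+4)(5n-3)}{24}\quad\text{for odd $n$.}
\]
Its width is $\lfloor n^2/2\rfloor$, and every edge label is a variable or a negated variable.
\end{theorem}
\begin{proof}
The layers $1,\ldots,n-1$ have one vertex for each entry of the following vectors.
\begin{center}
\begin{tabular}{llll}
layer&range&vectors&number of vertices\\\hline
$2j-1$&$1\le j\le\mu$&$Y_i\,u_{i,j-1}$ for $j\le i\le m$&$2\mu(m-j+1)$\\
$2j$&$1\le j\le m-1$&$u_{i,j}$ for $j<i\le m$&$m^2-j^2$
\end{tabular}
\end{center}

Layer $1$ holds the vectors $Y_iu_{i,0}=y_{2i-1}$, so each of its vertices needs one edge from the source.
For $j\geq 1$, layer $2j+1$ is obtained from layer $2j$ by applying $Y_i$ to $u_{i,j}$.
Layer $2j$ is obtained from layer $2j-1$ by
\[
u_{i,j}=\begin{pmatrix}B_i'\,(Y_iu_{i,j-1})\\[0.3em]\sum_{l=j}^{i-1}c_l'\,(Y_lu_{l,j-1})\end{pmatrix}.
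\]
This is \eqref{eq:recursion} combined with \eqref{eq:factor}, which applies because $l\le m-1\le\mu$.

The only vertex in layer $n$ computes \eqref{eq:det}.
For even $n$, layer $n-1$ holds $Y_mu_{m,m-1}$ and we apply $c_m'$.
For odd $n$, layer $n-1$ holds $u_{m,m-1}$ and we apply $c_m$.
All labels are variables up to sign.

The widest layer is layer $1$, with $2\mu m=\lfloor n^2/2\rfloor$ vertices. The size is
\[
\sum_{j=1}^{m-1}(m^2-j^2)+\sum_{j=1}^{\mu}2\mu(m-j+1)\ =\ \frac{m(m-1)(4m+1)}6+\mu^2(2m-\mu+1).
\]
For $\mu=m$ this equals $\frac16m(2m+1)(5m-1)$, and for $\mu=m-1$ it equals $\frac16(m-1)(2m+3)(5m-4)$.
Substituting $m=n/2$ and $m=(n+1)/2$, respectively, finishes the proof.
\end{proof}

For example, let $n=4$. Layer $1$ holds $y_1$ and $y_3$, layer $2$ holds $(a_{2,3},-a_{1,3},a_{1,2})^\tp$, and layer $3$ holds $a_{2,3}y_1-a_{1,3}y_2+a_{1,2}y_3$.
Applying $-y_4^\tp J_2$ gives $a_{2,3}a_{1,4}-a_{1,3}a_{2,4}+a_{1,2}a_{3,4}=\det_4$.
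The size is $8+3+4=15$, whereas \eqref{eq:ike} gives $20$.

\subsection{Balancing the layers}

Near the source, the odd layers above have about $\frac12n^2$ vertices and the even layers about $\frac14n^2$.
For odd $n$ we now reach the average of these two numbers.
We write $\det_n$ as a homogeneous component of a product of power series, in which one factor has only terms of odd degree and all others have only terms of even degree.
For the factors that come after the odd one, the wide and the narrow layers change places.

\begin{theorem}\label{thm:width}
Let $n\ge3$ be odd. Over every commutative ring, $\det_n$ is computed by an ABP of width at most $\frac38n^2+n$ and size at most $\big(\frac13-\frac{\sqrt2}{48}\big)n^3+O(n^2)$.
\end{theorem}
\begin{proof}
We have $n=2\mu+1$ and $m=\mu+1$.
We set $t=1$ and work with formal power series in the $x_{p,q}$.

\emph{The product.}
Since $B_i$ has no constant terms, for each power series $f$ the equation
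\[
v=\begin{pmatrix}B_iv\\f\end{pmatrix}
\]
determines the vector $v$ uniquely, degree by degree.
Let $v_i$ be the solution for $f=1$. Then the solution for general $f$ is $fv_i$.
Put
\[
g_i=1+c_iv_i\quad(1\le i\le\mu),\qquad g_m=c_mv_m .
\]
The entries of all $B_i$ and of $c_1,\ldots,c_\mu$ are quadratic forms, and those of $c_m$ are linear forms.
So the $v_i$ and $g_1,\ldots,g_\mu$ have only terms of even degree, and $g_m$ has only terms of odd degree.
By \eqref{eq:column} we have $u_i=P_{i-1}v_i$ for $i\le m$, and $P_i=P_{i-1}g_i$ for $i\le\mu$. Therefore
\[
g_1\cdots g_\mu\,g_m\ =\ P_\mu\,c_mv_m\ =\ c_mu_m\ =\ \sum_{j=0}^{m-1}c_mu_{m,j}.
\]
The summand with index $j$ has degree $2j+1$.
By \eqref{eq:det}, the degree $n$ component of $g_1\cdots g_m$ is $\det_n$.

\emph{One stage.}
Stage $i$ multiplies a power series $f$ by $g_i$.
Suppose that all terms of $f$ have degree $\equiv\sigma\pmod2$, and that each layer $k\equiv\sigma$ with $0\le k\le n$ has an \emph{input vertex} computing the degree $k$ component of $f$.
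The stage consists of the following vertices.
\begin{itemize}
\item In each layer $k\equiv\sigma$ there are $2i-1$ vertices for the degree $k$ component of $fv_i$. The last of them is the input vertex.
\item In each layer $k\not\equiv\sigma$ there are $2\mu$ vertices for the degree $k$ component of $Y_i(fv_i)$.
\end{itemize}
The edges from the first kind of layer to the second are given by $Y_i$.
The edges from the second kind to the first $2i-2$ vertices of the first kind are given by $B_i'$.
The new vertices in layer $0$ have no incoming edges and correctly compute $0$.
By \eqref{eq:factor} and induction on $k$, all vertices compute what is claimed.

The components of $fg_i$ are computed at \emph{output vertices}.
For $i\le\mu$ they lie in the layers $k\equiv\sigma$ and use $fg_i=f+c_i'\,Y_i(fv_i)$, with an edge labeled $1$ from the input vertex.
For $i=m$ they lie in the layers $k\not\equiv\sigma$ and use $fg_m=c_m(fv_m)$.
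The output vertices are the input vertices of the next stage, and we count them there.

\emph{The order of the stages.}
Let $b=\lfloor\mu/\sqrt2\rfloor$ and $r=\mu-b$. We use the order
\[
1,\ldots,r,\quad m,\quad r+1,\ldots,\mu .
\]
The first stage has $f=1$. Its input vertices are the source and, in the later even layers, vertices without incoming edges.
Of the output vertices of the last stage we keep only the one in layer $n$, which computes $\det_n$.

The stages $1,\ldots,r$ and $m$ have $\sigma=0$, and the other $b$ stages have $\sigma=1$.
So for $1\le k\le n-1$ the number of vertices in layer $k$ is
\begin{align*}
r^2+n+2\mu b\ &=\ \mu^2+b^2+2\mu+1&&\text{if $k$ is even,}\\
2\mu(r+1)+(\mu^2-r^2)\ &=\ 2\mu^2-b^2+2\mu&&\text{if $k$ is odd.}
\end{align*}
Since $\frac12\mu^2-\sqrt2\,\mu\le b^2\le\frac12\mu^2$, both numbers are at most $\frac32\mu^2+\frac72\mu+1\le\frac38n^2+n$.

\emph{The size.}
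A stage $i\le r$ has the input $f=P_{i-1}$, so $fv_i=u_i$ has degree at most $2i-2$.
All vertices of this stage in layers $k\ge2i$ compute $0$, and we delete them.
At most $i(2i-1+2\mu)$ vertices of the stage remain.
Every other stage $i$ has $\mu(2i-1+2\mu)$ vertices in the layers $1,\ldots,2\mu$.
The size is therefore at most
\[
\sum_{i=1}^r2i(i+\mu)+\sum_{i=r+1}^{\mu+1}2\mu(i+\mu)\ =\ 3\mu^3-2r\mu^2+\tfrac23r^3+O(\mu^2).
\]
With $r=(1-1/\sqrt2)\mu+O(1)$ this is $\big(\frac83-\frac{\sqrt2}6\big)\mu^3+O(\mu^2)$, and $\mu\le n/2$.
\end{proof}

\section{Lower bounds for the other coefficients}\label{sec:lower}

A nonzero commutative ring has a homomorphism to an algebraically closed field $F$.
Applying it to all labels turns an ABP for $\chi_{n,d}$ over $R$ into one over $F$ with the same vertices.
So in the proofs of both theorems of this section we may work over $F$.

\subsection{The odd layers}

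\begin{theorem}\label{thm:odd}
Let $R\ne0$ and $2\le d\le n$. Let $G$ be an ABP that computes $\chi_{n,d}$ at some vertex, and let $k$ be odd with $1\le k<d$. Then
\[
w_k(G)\ge\binom{n-d+2}2\ \ \text{if $d$ is even,}\qquad
w_k(G)+w_{k+1}(G)\ge\binom{n-d+2}2\ \ \text{if $d$ is odd.}
\]
\end{theorem}

We deduce this from a statement about ideals.

\begin{proposition}\label{pro:ideal}
Let $F$ be a field, and let $d$ be even with $2\le d\le n$.
If $\chi_{n,d}$ lies in an ideal generated by forms $h_1,\ldots,h_N$ of odd degrees over $F$, then $N\ge\binom{n-d+2}2$.
\end{proposition}
\begin{proof}
Let $e=d/2$, and let $K=F(\tau_1,\ldots,\tau_n)$ with indeterminates $\tau_p$.
Let $L$ be the $K$-vector space of all alternating $n\times n$ matrices $Z=(z_{p,q})$ with
\begin{equation}\label{eq:code}
\sum_{p<q,\ p+q=s}\tau_p^{\,l}\,z_{p,q}=0\qquad\text{for all $s$ and all $0\le l\le e-2$.}
\end{equation}

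\emph{The dimension of $L$ is at least $\binom{n-d+2}2$.}
Suppose that $\ell$ pairs $p<q$ have the sum $s$.
Their entries are subject to $e-1$ equations, so they contribute at least $\max(0,\ell-e+1)$ to $\dim L$.
The differences $q-p$ of these pairs are either $1,3,\ldots,2\ell-1$ or $2,4,\ldots,2\ell$.
In both cases exactly $\max(0,\ell-e+1)$ of them are at least $2e-1$.
Hence $\dim L$ is at least the number of pairs with $q-p\ge d-1$, which is $\binom{n-d+2}2$.

\emph{For every field extension $E$ of $K$, every nonzero $Z\in L\otimes_KE$ has a nonzero principal $d\times d$ minor.}
Let $s$ be the least value of $p+q$ with $z_{p,q}\ne0$.
At least $e$ pairs $p<q$ with sum $s$ have $z_{p,q}\ne0$.
Otherwise \eqref{eq:code} would give a nonzero kernel vector of a square Vandermonde matrix with distinct nodes $\tau_p$.
Choose $e$ such pairs. They are disjoint, so their elements form a set $S=\{p_1<\cdots<p_d\}$, and $p_i+p_{d+1-i}=s$ for all $i$.
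If $i+j<d+1$, then $p_i+p_j<s$ and hence $z_{p_i,p_j}=0$.
So the principal submatrix $Z_S$ is zero above its antidiagonal and has no zero on it. Thus $\det Z_S\ne0$.

\emph{Let $T=\diag(\tau_1,\ldots,\tau_n)$. If $[E:K]$ is odd, then $\chi_{n,d}(TZ)\ne0$ for every nonzero $Z\in L\otimes_KE$.}
Write $\tau_S=\prod_{p\in S}\tau_p$. By \eqref{eq:square},
\[
\chi_{n,d}(TZ)\ =\ \sum_{|S|=d}\tau_S\det Z_S\ =\ \sum_{|S|=d}\tau_S\Pf(Z_S)^2 .
\]
The quadratic form $Q(\xi)=\sum_{|S|=d}\tau_S\,\xi_S^2$ has no nontrivial zero over $K$.
To see this, clear denominators so that all $\xi_S$ are polynomials in the $\tau_p$, and fix a monomial order.
If $\xi_S\neq0$, then the leading monomial of $\tau_S\xi_S^2$ has an odd exponent exactly at the $\tau_p$ with $p\in S$.
So the nonzero summands have distinct leading monomials, and the largest of these does not cancel.
By Lemma~\ref{lem:springer}, $Q$ has no nontrivial zero over $E$ either.
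By the previous step some $\Pf(Z_S)$ is nonzero, and the claim follows.

Now assume that $N<\binom{n-d+2}2$.
The maps $Z\mapsto h_i(TZ)$ are forms of odd degree on $L$, and there are fewer than $\dim L$ of them.
By Lemma~\ref{lem:oddzero} they have a common zero $Z\ne0$ in $L\otimes_KE$ for some extension $E$ of odd degree.
Since $\chi_{n,d}$ lies in the ideal of the $h_i$, we get $\chi_{n,d}(TZ)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
For even $d$, combine Lemma~\ref{lem:cut} and Proposition~\ref{pro:ideal}.

Let $d$ be odd, so that $k+1<d$.
By Lemma~\ref{lem:cut} we can write $\chi_{n,d}=\sum_vf_vh_v$, where $v$ runs over layer $k+1$.
Applying $\partial=\partial/\partial x_{n,n}$ gives
\[
\chi_{n-1,d-1}\ =\ \sum_v(\partial f_v)\,h_v+\sum_vf_v\,\partial h_v .
\]
Each $\partial f_v$ is a form of degree $k$, and each $f_v$ lies in the ideal generated by layer $k$.
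So $\chi_{n-1,d-1}$ lies in an ideal generated by $w_k(G)+w_{k+1}(G)$ forms of the odd degree $k$.
Set the variables in the last row and column of $X_n$ to zero, and apply Proposition~\ref{pro:ideal} to $(n-1,d-1)$.
\end{proof}

\subsection{The first layer}

The first layer computes linear forms, and here a degeneration argument applies to both parities of~$d$.

\begin{theorem}\label{thm:first}
Let $R\ne0$ and $2\le d\le n$. Every ABP $G$ that computes $\chi_{n,d}$ at some vertex has
$w_1(G)\ge\binom{n-1}2-\binom d2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cut}, $\chi_{n,d}$ vanishes on a linear subspace of $F^{n\times n}$ of codimension at most $w_1(G)$.
The subspaces of the same dimension on which $\chi_{n,d}$ vanishes form a nonempty closed subset of a Grassmannian.
The group of invertible upper triangular matrices acts on this subset by conjugation.
A connected solvable group acting on a nonempty complete variety has a fixed point \cite[Thm.~10.4]{Bor91}.
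Let $L$ be a fixed subspace.

Let $E_{p,q}$ denote the matrix units.
As $L$ is stable under conjugation by diagonal matrices, it is spanned by diagonal matrices and some $E_{p,q}$ with $p\ne q$.
Define an undirected graph $\Gamma$ on $\{1,\ldots,n\}$ by joining $q<p$ if $E_{p,q}\in L$.
If $\Gamma$ has $\gamma$ edges, then $\dim L\le\binom{n+1}2+\gamma$, so $w_1(G)\ge\binom n2-\gamma$.
It therefore suffices to prove
\begin{equation}\label{eq:edges}
\gamma\ \le\ \max\big(n-1,\tbinom d2\big).
\end{equation}

Let $q<p$ be joined. For $i<j$, all three coefficients of the following polynomial in $\lambda$ lie in $L$:
\[
(I+\lambda E_{i,j})E_{p,q}(I-\lambda E_{i,j})=E_{p,q}+\lambda(E_{i,j}E_{p,q}-E_{p,q}E_{i,j})-\lambda^2E_{i,j}E_{p,q}E_{i,j}.
\]
The choice $(i,j)=(q,p)$ gives $E_{q,p}\in L$.
For $q<l<p$, the choices $(l,p)$ and $(q,l)$ give $E_{l,q},E_{p,l}\in L$.
Repeating this, we see that $\{q,\ldots,p\}$ is a clique.
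So the components of $\Gamma$ are intervals in which consecutive vertices are joined.

No family of vertex-disjoint edges and triangles of $\Gamma$ covers exactly $d$ vertices.
Otherwise $L$ would contain a matrix that is a permutation matrix on these $d$ indices and zero elsewhere, and $\chi_{n,d}$ takes the value $\pm1$ on such a matrix.

If $\Gamma$ has no triangle, then all edges join consecutive vertices, and $\gamma\le n-1$.
Assume that $\Gamma$ has a triangle. Then it has one on three consecutive vertices.
In each component match the first vertex with the second, the third with the fourth, and so on.
Let $\nu$ be the number of matching edges.
A component with $\nu'$ matching edges has at most $2\nu'+1$ vertices, hence at most $\nu'(2\nu'+1)$ edges.
Summing gives $\gamma\le\nu(2\nu+1)=\binom{2\nu+1}2$.

If $d$ is even, then $\nu<d/2$, because $d/2$ matching edges would cover exactly $d$ vertices.
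If $d$ is odd, then the triangle meets at most two matching edges, and it cannot be disjoint from $(d-3)/2$ of them, so $\nu-2<(d-3)/2$.
In both cases $2\nu+1\le d$, which proves \eqref{eq:edges}.
\end{proof}

By the Laplace expansion, $\det_n$ lies in an ideal generated by $n$ linear forms.
So neither Proposition~\ref{pro:ideal} nor Theorem~\ref{thm:first} has a superlinear analogue for $d=n$, and the following question needs other ideas.

\begin{openproblem}
Is $\size(\det_n)\in o(n^3)$? Is $w(\det_n)\in o(n^2)$?
\end{openproblem}

\section{Appendix}\label{sec:appendix}

The two lemmas below are classical. We include their proofs to show that they need no assumption on the characteristic.

\subsection{Forms of odd degree}

\begin{lemma}[{see \cite[Ch.~4]{Pfi95}}]\label{lem:oddzero}
Let $K$ be a field, and let $h_1,\ldots,h_N$ be forms of odd degrees in $D>N$ variables over $K$.
Then they have a common nontrivial zero over a finite extension of $K$ of odd degree.
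\end{lemma}
\begin{proof}
We use B\'ezout's theorem over $K$ in the following form \cite{Ful98}.
Let $V\subseteq\mathbb P^{D-1}_K$ be an integral closed subscheme of positive dimension, and let $h$ be a form that does not vanish on $V$.
Then the components of $V\cap\{h=0\}$ have dimension $\dim V-1$, and their degrees, counted with multiplicities, add up to $\deg V\cdot\deg h$.
If $\deg V$ and $\deg h$ are odd, then some component has odd degree.

Start with $V=\mathbb P^{D-1}_K$.
For $i=1,\ldots,N$, keep $V$ if $h_i$ vanishes on it, and otherwise pass to a component of $V\cap\{h_i=0\}$ of odd degree.
Before each step $\dim V\ge D-N\ge1$.
Then continue with coordinate hyperplanes until $\dim V=0$.
The result is a closed point of odd degree at which all $h_i$ vanish. Its residue field is the required extension.
\end{proof}

\subsection{Springer's theorem}

\begin{lemma}[\cite{Spr52}]\label{lem:springer}
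If a homogeneous quadratic polynomial $Q$ over a field $K$ has no nontrivial zero over $K$, then it has none over any finite extension of odd degree.
\end{lemma}
\begin{proof}
A finite extension is a tower of simple ones, so it suffices to treat $K(\theta)$, where the minimal polynomial $\varphi$ of $\theta$ has odd degree $r$.
We use induction on $r$, the case $r=1$ being the hypothesis.

A nontrivial zero can be written as $\xi(\theta)$, where $\xi$ is a nonzero vector of univariate polynomials of degree less than $r$.
After dividing by their greatest common divisor, we may assume that these polynomials have no common root. Let $\delta<r$ be their largest degree.
Since $Q$ does not vanish on the vector of degree $\delta$ coefficients, $Q(\xi)$ has degree exactly $2\delta$.
We have $Q(\xi)=\varphi\psi$, where $\deg\psi=2\delta-r$ is odd and less than $r$.
Let $\theta'$ be a root of an irreducible factor of $\psi$ of odd degree.
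Then $\xi(\theta')$ is a nontrivial zero of $Q$ over $K(\theta')$, contrary to the induction hypothesis.
\end{proof}

\end{document}
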